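# The Asymptotic Size of the Free Lunch on Smooth Gaussian Landscapes with Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A No Free Lunch result fails when similar genotypes tend to have similar fitness. We determine how much can then be gained. We consider isotropic Gaussian landscapes of mixed $p$-spin type on $n$ bits, subject to moment and decay conditions, whose correlation length $\ell$ is $o(n)$ but $n^{1-o(1)}$. For every non-integer $a>1$, the best expected fitness attainable with $n^a$ evaluations is $(\Gamma+o(1))\sqrt{\ell\ln(n/\ell)}$, where $\Gamma$ is given explicitly by the limiting autocorrelation function and $\lfloor a\rfloor$. The upper bound covers all adaptive algorithms, with unlimited computation. When the limiting autocorrelation is exponential, a hill climber using $n$ evaluations is asymptotically as good as any algorithm using $n^{3-\varepsilon}$, while $n^{3+\varepsilon}$ evaluations do strictly better.

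## 1 Introduction

Streeter [14] showed that a No Free Lunch result [17] holds exactly when past observations can never favor one unvisited point over another. He observed that this excludes any tendency of similar genotypes to have similar fitness. He also noted what such arguments leave open: whether any algorithm beats random or exhaustive search under a performance measure used in practice. Behind this lies a quantitative question. Given how fitness correlation decays with distance, how good a point can the best algorithm find, and how does it find it?

We answer this question to leading order for a class of Gaussian landscapes with long correlation length. Section 2 states the result. Section 3 gives an algorithm that attains it. Section 4 limits what can be learned from a given number of evaluations, and Sect. 5 uses this to prove that no algorithm does better. Section 6 discusses limitations, and Sect. 7 concludes.

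### 1.1 Terminology

**Search Algorithms.** Let $X=\{-1,1\}^n$, with Hamming distance $d(x,y)$, and put $\bar x=x/\sqrt n$. We write $x\triangle y$ for the set of coordinates where $x$ and $y$ differ. A search algorithm evaluates a random function $f:X\to\mathbb R$ at points $x_1,\dots,x_T$. Each point may depend on the distribution of $f$, on the earlier values and on independent random bits. Performance is the expected best fitness found, and

$$\mathrm{Best}(T)=\sup_{\text{algorithms}}\mathbf E\max_{t\le T}f(x_t).$$

An algorithm is *blind* if it ignores the values it sees. Random search and exhaustive search in any order are blind.

**Landscapes.** Let $p$ be a random non-negative integer whose distribution depends on $n$. We take $f$ to be the centered Gaussian function with

$$\mathbf E f(x)f(y)=c(d(x,y)),\qquad c(d)=\mathbf E(1-2d/n)^p .$$

This is the mixed $p$-spin model, an isotropic random field in the sense of [13]. Given $\ell=\ell(n)$, put

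$$b=n/\ell,\qquad S=\sqrt{\ell\ln b}.$$

We call the landscape *regular with correlation length $\ell$* if the following hold as $n\to\infty$.

- **(R1)** $b\to\infty$ and $b=n^{o(1)}$.
- **(R2)** $2p/b$ converges in distribution to a variable $\zeta$, and each of its moments stays bounded.
- **(R3)** $c(d)\le C(1+d/\ell)^{-2}$ for all real $0\le d\le n/2$.

Throughout, $C$ denotes a constant independent of $n$, whose value may change from line to line.

The *limiting autocorrelation* is $\rho(\lambda)=\mathbf E e^{-\lambda\zeta}$. By (R2) and uniform integrability, for each fixed $j\ge0$,

$$(-\ell)^j c^{(j)}(\lambda\ell)\to \mathbf E\,\zeta^je^{-\lambda\zeta}=|\rho^{(j)}(\lambda)| \tag{1.1}$$

uniformly for bounded $\lambda\ge0$. By (R3), $\zeta>0$ almost surely.

The following landscapes are regular, with $\rho(\lambda)=e^{-\lambda}$, whenever (R1) holds:

- Weinberger's exponentially correlated landscape [16], $c(d)=e^{-d/\ell}$, where $p$ is Poisson with mean $b/2$;
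- the pure $p$-spin model, where $p$ is deterministic and $\ell=n/(2p)$;
- the Gaussian mean-field NK landscape with $c(d)=(1-d/n)^K$, where $p\sim\mathrm{Bin}(K,1/2)$ and $\ell=n/K$.

**Gaussian Facts.** Define the unit vectors

$$\varphi(x)=\bigoplus_{i\ge0}\sqrt{\mathbf P(p=i)}\;\bar x^{\otimes i}.$$

Then $f(x)=g(\varphi(x))$, where $g$ is the centered Gaussian linear functional with $\mathbf E g(u)g(u')=\langle u,u'\rangle$. We apply $g$ only within the span of finitely many fixed vectors. We write $P_V$ for orthogonal projection onto $V$.

The expected maximum of $N$ centered Gaussians of variance at most 1 is at most $\sqrt{2\ln N}$. For independent standard Gaussians we call it $e_N$, and $e_N\sim\sqrt{2\ln N}$. We also use the Sudakov–Fernique inequality [2]: if two finite centered Gaussian families satisfy $\mathbf E(G_i-G_j)^2\ge\mathbf E(G'_i-G'_j)^2$ for all $i,j$, then $\mathbf E\max G_i\ge\mathbf E\max G'_i$.

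### 1.2 Earlier Results

Christensen and Oppacher [4] gave an algorithm that beats random search under a locality assumption. Everitt, Lattimore and Hutter [6] found a free lunch in optimization time under the universal distribution, and showed that it is at most a constant factor. For arbitrary centered Gaussian priors, Wüthrich, Schölkopf and Krause [18] guarantee a fraction of about $\sqrt{\ln T/\ln|X|}$ of the expected maximum. This is tight for independent values, but at polynomial budgets it guarantees only $O(\sqrt{\ln n})$ here.

The closest results concern spin glasses. Addario-Berry and Maillard [1] found the exact query threshold for the continuous random energy model, using the independence built into its tree structure. For fixed $p$-spin mixtures, El Alaoui, Montanari and Sellke [5] determined the value reached by a class of message-passing algorithms. Huang and Sellke [9] proved this value optimal, for even mixtures, among algorithms that are Lipschitz in the couplings. Our upper bound assumes neither a tree structure nor any stability of the algorithm.

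## 2 Free Lunch and Fitness Correlation

For an integer $k\ge1$ and $0\le\Delta\le\lambda$, let

$$v_k(\lambda,\Delta)=\sum_{j=1}^k\frac{\Delta^j}{j!}\,|\rho^{(j)}(\lambda)|,\qquad \Gamma_k=\sup\sum_{i=1}^M\sqrt{\Delta_i\,v_k(\lambda_i,\Delta_i)}. \tag{2.1}$$

The supremum is over all finite sequences $0=\lambda_0<\dots<\lambda_M$, with $\Delta_i=\lambda_i-\lambda_{i-1}$.

**Theorem 2.1.** Let the landscape be regular, let $k\ge1$ be an integer, and let $k<a<k+1$. Then $0<\Gamma_k<\infty$, and

$$\mathrm{Best}(\lfloor n^a\rfloor)=(\Gamma_k+o(1))\sqrt{\ell\ln(n/\ell)}.$$

The two halves of this statement are Theorems 3.2 and 5.6. We first evaluate the constant.

**Theorem 2.2.** For every regular landscape,

$$\Gamma_1=\Gamma_2=\int_0^\infty\sqrt{-\rho'(\lambda)}\,d\lambda .$$

If $\rho(\lambda)=e^{-\lambda}$, then

$$\Gamma_k=\sup_{\Delta>0}\gamma_k(\Delta),\qquad \gamma_k(\Delta)=\frac{\sqrt{\Delta\sum_{j=1}^k\Delta^j/j!}}{e^{\Delta/2}-1}. \tag{2.2}$$

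In this case $2=\Gamma_1=\Gamma_2<\Gamma_3<\Gamma_4<\cdots$, and $\Gamma_k\sim\sqrt k$.

**Proof:** The sums defining $\Gamma_1$ are Riemann sums, so $\Gamma_2\ge\Gamma_1\ge\int\sqrt{-\rho'}$. The function $-\rho'(\lambda)=\mathbf E\zeta e^{-\lambda\zeta}$ is log-convex, so its square root is convex. Integrating the tangent at $\lambda$ gives

$$\int_{\lambda-\Delta}^{\lambda}\sqrt{-\rho'}\ \ge\ \Delta\sqrt{|\rho'(\lambda)|}+\frac{\Delta^2\rho''(\lambda)}{4\sqrt{|\rho'(\lambda)|}}\ \ge\ \sqrt{\Delta\,v_2(\lambda,\Delta)}.$$

This proves the first claim.

For exponential $\rho$, the $i$th term in (2.1) is $\gamma_k(\Delta_i)(e^{-\lambda_{i-1}/2}-e^{-\lambda_i/2})$. The sum is thus at most $\sup\gamma_k$, and many equal steps of length $\Delta$ give a sum approaching $\gamma_k(\Delta)$. This proves (2.2).

The function $\gamma_k$ tends to 2 at zero and to 0 at infinity. Also $\gamma_3(\Delta)^2=4+\Delta^2/12+O(\Delta^3)$. For $k\ge3$ the supremum therefore exceeds 2 and is attained at a positive $\Delta$, where adding a term increases $\gamma_k$ strictly.

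Finally, let $N$ be Poisson with mean $\Delta$. Then

$$\gamma_k(\Delta)^2=\frac{\Delta\,\mathbf P(1\le N\le k)}{(1-e^{-\Delta/2})^2}.$$

On bounded sets of $\Delta$ this is bounded uniformly in $k$. The numerator is at most $\mathbf E[N;N\le k+1]\le k+1$, and it is asymptotic to $k$ when $\Delta=k-k^{2/3}$. □

### 2.1 Discussion

Equation 2.2 of [14] says that No Free Lunch forces $\mathbf E|f(x)-f(y)|$ to be the same for all pairs of distinct points. Here this quantity is $2\sqrt{(1-c(d(x,y)))/\pi}$. Theorem 2.1 thus computes the size of the free lunch from the way in which that equation fails.

The advantage over blind search is large. A blind algorithm with $T'$ evaluations has performance at most $\sqrt{2\ln T'}$. To match Theorem 2.1 it needs $T'\ge(n/\ell)^{(\Gamma_k^2/2-o(1))\ell}$.

Formula (2.1) describes a search in stages. About $n^k$ evaluations reveal the interactions of order at most $k$ among mutations of the current point. A stage uses them to choose $\Delta\ell/2$ mutations jointly, and $v_k$ is the variance on which that choice can act. Table 1 shows how slowly the benefit of joint choice grows.

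**Table 1.** Numerical values of (2.2), for $n^a$ evaluations with $k<a<k+1$

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\Gamma_k$ | 2 | 2 | 2.001 | 2.021 | 2.076 | 2.605 |
| Best $\Delta$ | $\to0$ | $\to0$ | 0.4 | 1.6 | 2.8 | 7.7 |

Theorem 3.3 shows that a hill climber attains the constant 2 with $n$ evaluations. On regular landscapes with exponential $\rho$, an optimal Bayesian algorithm with $n^{2.9}$ evaluations gains nothing over it to leading order. With $n^{5.9}$ evaluations it gains about 4%.

## 3 An Optimal Search Algorithm

The algorithm compares schemata by their estimated mean fitness, in the spirit of Holland [8], and fixes several choices at a time, as does the block greedy search of [1]. In this section we identify a point with its set of negative coordinates.

Take disjoint *blocks* of $B\ge2$ coordinates each. Divide them among *stages*, run in the order $i=M,\dots,1$. Stage $i$ has $r_i$ blocks and chooses one coordinate from each. The final point is the set of all chosen coordinates. Put $n_i=r_1+\dots+r_i$. For stage $i$, also fix $R$ disjoint *padding sets* $E_1,\dots,E_R$, each of size $h_i$ and lying outside all blocks.

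Let $y$ be any outcome of the earlier stages, and let $\omega=(\omega_q)$ be any choice in the blocks $q$ of stage $i$. For a nonempty set $A$ of these blocks, let $\mathcal D_A$ center a function of $\omega$ in each variable $\omega_q$, $q\in A$, by subtracting its average over that variable. Define

$$Y_A^y(\omega)=\mathcal D_A\operatorname*{avg}_z f(y\cup\omega_A\cup z),\qquad \hat Y_A^y(\omega)=\mathcal D_A\frac1R\sum_{s=1}^Rf(y\cup\omega_A\cup E_s).$$

Here $z$ ranges over all choices in the other $n_i-|A|$ undecided blocks. Put

$$\delta_j(d)=\sum_{s=0}^j(-1)^s\binom js c(d+2s),$$

$$\mu_j=\delta_j(n_i-j+h_i),\qquad \nu_j=\frac{\delta_j(0)+(R-1)\delta_j(2h_i)}{R}.$$

In our applications $\nu_j>0$ for $j\le k$ and large $n$. Stage $i$ chooses the $\omega$ that maximizes

$$G_i^y(\omega)=\sum_{1\le|A|\le k}\frac{\mu_{|A|}}{\nu_{|A|}}\,\hat Y_A^y(\omega).$$

This takes $O(Rn^k)$ evaluations.

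**Lemma 3.1.** For fixed $y$, the process $G_i^y$ is centered Gaussian with covariance

$$\sum_{1\le|A|\le k}\frac{\mu_{|A|}^2}{\nu_{|A|}}\,\kappa_A(\omega,\omega'),\qquad \kappa_A(\omega,\omega')=\prod_{q\in A}\Big(\mathbf 1[\omega_q=\omega'_q]-\frac1B\Big).$$

Its law thus does not depend on $y$. The final point has expected fitness $\sum_i\mathbf E\max G_i$.

**Proof:** Let $E,E'$ avoid $y$ and the blocks in $A$. The covariance of $f(y\cup\omega_A\cup E)$ and $f(y\cup\omega'_A\cup E')$ is a multilinear polynomial in the indicators $\mathbf 1[\omega_q=\omega'_q]$. Its top coefficient is $\delta_{|A|}(|E\triangle E'|)$. Centering removes all lower terms and turns the top monomial into $\kappa_A$. Thus $\hat Y_A^y$ has covariance $\nu_{|A|}\kappa_A$, and its covariance with $Y_A^y$ is $\mu_{|A|}\kappa_A$.

Permuting the coordinates of a block preserves the law of $f$. A variable centered in that block is therefore uncorrelated with every linear combination of fitness values that is invariant under such permutations. Two facts follow. Within a stage, variables with different $A$ are independent. Also, the families $\{Y_A^y,\hat Y_A^y:\text{all }y,A\}$ belonging to different stages are independent.

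The first fact gives the stated covariance. It also shows that $G_i^y$ is the conditional expectation of $\sum_{A\neq\emptyset}Y_A^y$ given all $\hat Y_A^y$ with $|A|\le k$. This sum is the change in the average fitness of the possible final points when $\omega$ is chosen. By the second fact, the actual $y$ is independent of the family of stage $i$. The expected change in that stage is therefore $\mathbf E\max G_i$. The initial average has mean zero, and the changes telescope. □

**Theorem 3.2.** For a regular landscape and $a>k\ge1$, we have $\liminf\mathrm{Best}(\lfloor n^a\rfloor)/S\ge\Gamma_k$.

**Proof:** Fix a sequence in (2.1). Take

$$r_i=\lfloor\Delta_i\ell/2\rfloor,\qquad B=\lfloor n/(2n_M)\rfloor,\qquad h_i=n_i,\qquad R=\lfloor\sqrt b\rfloor.$$

The blocks and padding sets fit for large $n$, and $B=\Theta(b)$. Including the final point, the algorithm makes at most $n^{k+o(1)}$ evaluations.

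By the mean value theorem for finite differences and (1.1), both $\mu_j$ and $\nu_j$ are asymptotic to $(2/\ell)^j|\rho^{(j)}(\lambda_i)|$. If $\omega,\omega'$ agree in $\theta r_i$ blocks, then

$$\sum_{|A|=j}\kappa_A=\binom{\theta r_i}{j}+O(r_i^j/B).$$

The covariance of $G_i$ is therefore $v_k(\lambda_i,\theta\Delta_i)+o(1)$, uniformly in $\theta$. Put $v=v_k(\lambda_i,\Delta_i)$. Since $v_k(\lambda_i,\theta\Delta_i)\le\theta v$,

$$\mathbf E(G_i(\omega)-G_i(\omega'))^2\ge2v(1-\theta)-o(1).$$

Adding independent Gaussian noise of variance $o(1)$ at each $\omega$ removes the error term, and changes the expected maximum by $o(S)$. Now compare with $\sqrt{v/r_i}\sum_q\xi_{q,\omega_q}$, where the $\xi$ are independent standard Gaussians. Sudakov–Fernique gives

$$\mathbf E\max G_i\ge\sqrt{vr_i}\,e_B-o(S)=\big(\sqrt{\Delta_iv}-o(1)\big)S.$$

Lemma 3.1 completes the proof. □

The *one-pass hill climber* takes $r$ blocks in turn. In each it tries all $B$ single mutations of the current point and keeps the best of them.

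**Theorem 3.3.** Let the landscape be regular with $\rho(\lambda)=e^{-\lambda}$. With $r=\lfloor\ell\ln b\rfloor$ and $B=\lfloor n/r\rfloor$, the one-pass hill climber makes at most $n$ evaluations, and its final point has expected fitness $(2+o(1))S$.

**Proof:** This is the case $k=r_i=R=1$, $h_i=0$ of the algorithm above. By Lemma 3.1 the expected fitness is

$$e_B\sum_{i=1}^r\frac{\delta_1(i-1)}{\sqrt{\delta_1(0)}}=e_B\,\frac{1+c(1)-c(r)-c(r+1)}{\sqrt{1-c(2)}}.$$

The numerator tends to 2 by (1.1) and (R3). Also $1-c(2)\sim2/\ell$ and $e_B\sim\sqrt{2\ln b}$. □

## 4 Limits on Bayesian Learning

From now on the landscape is regular, $1\le k<a<k+1$, and

$$T=\lfloor n^a\rfloor,\qquad\gamma=\frac{k+1-a}{2k+3}.$$

Any $T$ evaluations reveal $g$ on a subspace of dimension at most $T$. We show that such a subspace captures almost none of the interactions of order above $k$, once these are measured from a suitable center.

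For a unit vector $z\in\mathbb R^n$, write $\bar x=\alpha z+v$ with $v\perp z$. Expand each tensor power in $\varphi(x)$, and let $\varphi_j(z;x)$ collect the terms with exactly $j$ factors $v$. Terms with different $j$ are orthogonal, and

$$\langle\varphi_j(z;x),\varphi_j(z;x')\rangle=\mathbf E\Big[\binom pj(\alpha\alpha')^{p-j}\Big]\langle v,v'\rangle^j. \tag{4.1}$$

In particular, $|\varphi_j(z;x)|^2=\mathbf P(\mathrm{Bin}(p,1-\alpha^2)=j)$. We write $\varphi_{\le k}$ and $\varphi_{>k}$ for the corresponding sums.

**Lemma 4.1.** There are a linear contraction $L_z$ and vectors $\psi_z(x)$, with $|\psi_z(x)|^2\le Cb^{k+1}$, such that for every scalar multiple $m$ of $z$,

$$\varphi_{>k}(z;x)=L_z\big((\bar x-m)^{\otimes(k+1)}\otimes\psi_z(x)\big).$$

**Proof:** Take

$$\psi_z(x)=\bigoplus_{i\ge j>k}\sqrt{\mathbf P(p=i)\tbinom ij}\;\alpha^{i-j}v^{\otimes(j-k-1)}.$$

On component $(i,j)$, let $L_z$ project all $j$ factors onto $z^\perp$, insert $i-j$ factors $z$ in all $\binom ij$ ways, sum the results, and divide by $\binom ij^{1/2}$. The different insertions and components have orthogonal images, so $L_z$ is a contraction. The identity holds because $\bar x-m$ projects to $v$. Since $\binom ij\le i^{k+1}\binom{i-k-1}{j-k-1}$, we have $|\psi_z(x)|^2\le\mathbf Ep^{k+1}\le Cb^{k+1}$. □

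For any contraction $L$ we have $|P_VLu|\le|P_{L^*V}u|$, and $\dim L^*V\le\dim V$. We may therefore absorb contractions into the subspace when using the next lemma. Its first step, revealing random coordinates until the conditional mean stabilizes, is the pinning method of [10,11].

**Lemma 4.2.** Let $x$ be a random point of $X$ with any distribution. There is a set $I$ of at most $Cn^{1-\gamma}$ coordinates such that, with $m=\mathbf E[\bar x\mid x_I]$,

$$\mathbf E\,\big|P_V\big((\bar x-m)^{\otimes(k+1)}\otimes\psi(x)\big)\big|^2\le Cn^{-\gamma}.$$

This holds for every vector-valued $\psi$ with $|\psi|\le1$, and every subspace $V$ of dimension at most $T$ that depends only on $x_I$. Here $C$ depends only on $k$.

**Proof:** Put $L=\lceil n^{1-2\gamma}\rceil$. Let $i_1,i_2,\dots$ be independent uniform coordinates, and let $m_s$ be the conditional mean of $\bar x$ given the first $s$ of them and their values. This martingale has norm at most 1. Among the first $\lceil n^\gamma\rceil$ consecutive windows of length $(k+1)L$, there is therefore one over which its expected squared increment is at most $n^{-\gamma}$. Fix the indices before that window so that this bound still holds, and let $I$ be their set.

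Let $J$ be the random sequence of indices in the window. Split it into $k+1$ consecutive groups of length $L$. For group $q$ define two vectors in $\mathbb R^L$, with $s$ running through the group:

$$A_q=\sqrt{n/L}\,\big((\bar x-m)_{i_s}\big)_s,\qquad B_q=\sqrt{n/L}\,\big((\bar x-m_{s-1})_{i_s}\big)_s .$$

Both have norm at most 2. Since $i_s$ is independent of $x$ and of the earlier indices,

$$\mathbf E|A_q-B_q|^2=L^{-1}\sum_s\mathbf E|m_{s-1}-m|^2\le n^{-\gamma}.$$

Hence $A=\bigotimes_qA_q$ and $B=\bigotimes_qB_q$ satisfy $\mathbf E|A-B|^2\le Cn^{-\gamma}$.

Condition on $J$, on $x_I$ and on the values revealed in earlier groups. The entries of $B_q$ are then martingale differences of variance at most $1/L$, so their second-moment matrix is at most $L^{-1}\mathrm{Id}$. Applying this from the last group to the first gives

$$\mathbf E[BB^*\mid J,x_I]\preceq L^{-(k+1)}\mathrm{Id}.$$

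The same bound holds for $B\otimes\psi$, because $\psi\psi^*\preceq\mathrm{Id}$. Every subspace $V'$ of dimension at most $T$ that is determined by $(J,x_I)$ therefore satisfies

$$\mathbf E|P_{V'}(A\otimes\psi)|^2\le2TL^{-(k+1)}+Cn^{-\gamma}\le Cn^{-\gamma}. \tag{4.2}$$

Let $\Pi_J$ be the linear map that samples the $q$th tensor factor at the indices of group $q$ and rescales it by $\sqrt{n/L}$, for each $q$. It takes $w=(\bar x-m)^{\otimes(k+1)}\otimes\psi$ to $A\otimes\psi$, and $\mathbf E_J\Pi_J^*\Pi_J=\mathrm{Id}$. For fixed $x$ and any unit vector $e\in V$, Cauchy–Schwarz gives

$$\langle e,w\rangle^2=\big(\mathbf E_J\langle\Pi_Je,\Pi_Jw\rangle\big)^2\le\mathbf E_J|P_{\Pi_JV}\Pi_Jw|^2.$$

Take the supremum over $e$, average over $x$, and apply (4.2) with $V'=\Pi_JV$. □

Let $U(V,s)=\{x:|P_V\varphi(x)|^2\ge s\}$. These are the points for which $V$ explains at least a fraction $s$ of the fitness variance.

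**Lemma 4.3.** For large $n$, if $\dim V\le T$ and $1/(2b)\le s\le1$, then $U(V,s)$ is covered by $\exp(Cn^{1-\gamma})=e^{o(\ell)}$ Hamming balls of radius $C\ell/\sqrt s$. In particular, $|U(V,s)|\le\exp(CS^2/\sqrt s)$.

**Proof:** Let $x$ be uniform on a nonempty subset of $U(V,s)$. Apply Lemma 4.2, and put $z=m/|m|$, or any fixed unit vector if $m=0$. By Lemma 4.1 and (R1),

$$\mathbf E|P_V\varphi_{>k}(z;x)|^2\le Cb^{k+1}n^{-\gamma}\le s/8.$$

At least half of the points thus have $|P_V\varphi_{>k}|^2\le s/4$, and hence $|\varphi_{\le k}|^2\ge s/4$. For these points, with $u=1-\alpha^2$, condition (R3) gives

$$s/4\le\mathbf P(\mathrm{Bin}(p,u)\le k)\le2^k\,\mathbf E(1-u/2)^p\le C(1+ub/4)^{-2}.$$

So $\bar x$ is within squared Euclidean distance $2u\le C/(b\sqrt s)$ of $z$ or of $-z$. Two such points with the same $x_I$ and the same sign are within Hamming distance $C\ell/\sqrt s$. Half of the subset is therefore covered by $2^{|I|+1}$ balls. Repeating this at most $n+1$ times covers $U(V,s)$.

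The last claim holds because a ball of radius $r\ge\ell$ has at most $(eb)^r$ points. □

## 5 An Upper Bound for All Search Algorithms

By conditioning on its random bits, we may assume that the algorithm is deterministic. Let $\hat x$ be the best point it evaluates. Let $\mathcal F_t$ be the information in the first $t$ values, let $V_t$ be the span of $\varphi(x_1),\dots,\varphi(x_t)$, and let $P_t=P_{V_t}$. Note that $V_{t+1}$ is determined by $\mathcal F_t$.

Given $\mathcal F_t$, the functional $g$ is known on $V_t$ and is still standard Gaussian on $V_t^\perp$. Put $Z(u)=g(u)-|u|^2/2$, which is additive over orthogonal vectors. Revealing one Gram–Schmidt direction at a time shows that, for $t\le t'$ and any $\mathcal F_t$-measurable $u$,

$$\mathbf E\big[e^{Z((P_{t'}-P_t)u)}\mid\mathcal F_t\big]=\mathbf E\big[e^{Z((\mathrm{Id}-P_t)u)}\mid\mathcal F_t\big]=1. \tag{5.1}$$

An arbitrary algorithm need not work in stages. We extract stages from it by giving an observer a small amount of information about $\hat x$.

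Fix $s,\varepsilon,\eta\in(0,1)$. Below, $C$ is independent of these parameters, and $C_s$ may depend on $s$ but not on $\varepsilon$ or $\eta$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on all three. All estimates are uniform over algorithms.

### 5.1 Extracting the Stages

Let $\sigma(s)$ be the last $t$ with $|P_t\varphi(\hat x)|^2\le s$, and write $\sigma=\sigma(s)$. Then $\sigma<T$ and $\hat x\in U(V_{\sigma+1},s)$. Fix a cover from Lemma 4.3 for each such set, and write its radius as $\Lambda\ell$, where $\Lambda=C/\sqrt s\ge1$.

The observer's first *hint* consists of $\sigma$ and the index of the first ball containing $\hat x$. It has at most $N_0=e^{o(\ell)}$ possible values. At time $\sigma$ the observer sets a guess $y$ equal to the center of that ball. At each time $t=\sigma,\dots,T$, the observer then repeats the following step for as long as possible.

> Take the first nonempty set $A$ of coordinates for which the probability of $A\subseteq y\triangle\hat x$, given $\mathcal F_t$ and all hints so far, exceeds $\eta^{|A|}$. Ask whether $A\subseteq y\triangle\hat x$. The answer is the next hint. If it is yes, flip the coordinates $A$ of $y$.

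This terminates, since a yes moves $y$ closer to $\hat x$ and a no shrinks the conditional support of $\hat x$. The step adapts the spread condition of [3] and the density-restoring partitions of [7].

Let $y_t$ be the guess and $W_t$ the list of hints at the end of time $t$. Let $\mathcal G_t$ be the information in $\mathcal F_t$ and $W_t$. The guesses move along a shortest path from the center to $\hat x$. For $t\ge\sigma$ and all $A$,

$$\mathbf P(A\subseteq y_t\triangle\hat x\mid\mathcal G_t)\le\eta^{|A|}. \tag{5.2}$$

Since $\mathcal F_T$ determines $\hat x$, this forces $y_T=\hat x$. The next lemma says that the hints carry only $O(\ell)$ bits, which is $o(S^2)$.

**Lemma 5.1.** There are $\mathcal F_t$-measurable weights $\nu_t(w)\ge0$ with $\sum_w\nu_t(w)\le1$, such that $K=\max_t\ln(1/\nu_t(W_t))$ satisfies $\mathbf Ee^{K/2}\le e^{O(\ell)}$.

**Proof:** Let $\nu_t(w)$ be $1/N_0$ times the product of the conditional probabilities of the answers in $w$, as computed when the questions are asked. Give weight zero to impossible lists. For fixed fitness values and a fixed first hint, the lists are leaves of a binary tree. The weights therefore sum to at most 1.

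A yes contributes at most $|A|\ln(1/\eta)$ to $K$, so these answers contribute at most $\Lambda\ell\ln(1/\eta)$ in all. Let $K'$ be the contribution of the no answers. To a question whose probability of yes is $\pi$, assign the factor $1/2$ if the answer is yes, and $(1-\pi)^{-1/2}$ if it is no. The conditional mean of this factor is $\pi/2+\sqrt{1-\pi}\le1$. There are at most $\Lambda\ell$ yes answers, so $\mathbf Ee^{K'/2}\le2^{\Lambda\ell}$. □

Mark the times $\sigma$ and $T$. Also mark $t-1$ and $t$ whenever $\lfloor d(y_t,\hat x)/(\varepsilon\ell)\rfloor$ changes between them. List the marked times as $\sigma=\tau_0\le\dots\le\tau_M=T$, repeating $T$ so that $M=\lceil2\Lambda/\varepsilon\rceil+2$. Put

$$z_i=y_{\tau_i},\qquad D_i=z_{i-1}\triangle z_i,\qquad r_i=|D_i|.$$

Call stage $i$ *short* if $r_i<\varepsilon\ell$, and *long* otherwise. A long stage has $\tau_i=\tau_{i-1}+1$.

The *type* of a run is the list of all $\tau_i$ and $r_i$. There are at most $N=n^{O(1)}$ types. Those of probability below $1/(n^2N)$ contribute $o(1)$ to $\mathbf Ef(\hat x)$, by Cauchy–Schwarz and the bound $\mathbf E\max f^2=O(n)$.

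Fix any other type. Write $\mathbf P^*$, $\mathbf E^*$ and $H^*$ for probability, expectation and Shannon entropy conditional on it. It suffices to bound $\mathbf E^*f(\hat x)$ uniformly over these types. The $\tau_i$ and $r_i$ are now constants.

### 5.2 The Gain from Selection

The next lemma is a form of the information bound on selection bias [12].

**Lemma 5.2.** Let $Y_w$ be finitely many functions of $g$ with $\mathbf E\sum_we^{Y_w}\le1$. Let an index $W$ be chosen with conditional probabilities $\pi(w)$ given $g$. Then

$$\mathbf E^*Y_W\le\mathbf E^*\ln\pi(W)+O(\ln n).$$

**Proof:** We have $\mathbf E^*[e^{Y_W}/\pi(W)]\le\mathbf E^*\sum_we^{Y_w}\le n^{O(1)}$. Apply Jensen's inequality. □

We use three consequences, in each of which $W$ is a function of $g$.

First, take $N'$ vectors $u_w$, each of the form $(P_{t'}-P_t)u$ in (5.1). Put $Y_w=Z(\theta u_w)-\ln N'$ and optimize over $\theta>0$. This gives

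$$\mathbf E^*g(u_W)\le\sqrt{2(\ln N'+O(\ln n))\,\mathbf E^*|u_W|^2}. \tag{5.3}$$

Second, let $D$ take finitely many values, and let $u$ be determined by $\mathcal G_t$ and $D$. Then

$$\mathbf E^*Z((\mathrm{Id}-P_t)u)\le H^*(D\mid\mathcal G_t)+O(\ell). \tag{5.4}$$

To see this, let $\mu$ be the $\mathbf P^*$-conditional law of $D$ given $\mathcal G_t$. For fixed values $(w,D')$ of $(W_t,D)$, both $u$ and $\mu(D')$ become $\mathcal F_t$-measurable. By (5.1), Lemma 5.2 applies to

$$Y_{w,D'}=Z((\mathrm{Id}-P_t)u)+\ln\nu_t(w)+\ln\mu(D').$$

Lemma 5.1 and Jensen's inequality give $\mathbf E^*K=O(\ell)$, which proves (5.4). Applying it to $\sqrt\ell\,u$, with $D$ constant, gives

$$\mathbf E^*g((\mathrm{Id}-P_t)u)\le O(\sqrt\ell)=o(S)\quad\text{if $u$ is $\mathcal G_t$-measurable and }|u|\le1. \tag{5.5}$$

Third, let $\tau=\tau_{i-1}$, and let $\Omega$ be a function of $g$ with $e^{o(\ell)}$ possible values. For each coordinate $e$ put $\pi_e=\mathbf P^*(e\in D_i\mid\mathcal G_\tau,\Omega)$. Then

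$$\mathbf E^*\sum_e\pi_e^2\le2\eta\Lambda\ell+o(\ell). \tag{5.6}$$

Indeed, fix a value of $\Omega$, and set $\pi=0$ where it is undefined. The vector $\pi$ is then $\mathcal G_\tau$-measurable, with sum at most $\Lambda\ell$. On the event $\sigma\le\tau$, expanding the product and using (5.2) gives

$$\mathbf E\Big[\prod_{e\in y_\tau\triangle\hat x}\exp(\pi_e)\ \Big|\ \mathcal G_\tau\Big]\le\prod_e\big(1+\eta(\exp(\pi_e)-1)\big)\le\exp(2\eta\Lambda\ell).$$

Apply Lemma 5.2 with the values of $\Omega$ as equally weighted indices, taking $Y_w=-\infty$ off this event. Since $D_i\subseteq y_\tau\triangle\hat x$ and $\mathbf E^*\sum_{e\in D_i}\pi_e=\mathbf E^*\sum_e\pi_e^2$, we obtain (5.6).

**Lemma 5.3.** $\mathbf E^*g(P_\sigma\varphi(\hat x))\le(Cs^{1/4}+o(1))S$.

**Proof:** Let $s_j=2^{-j}s$ and $\sigma_j=\sigma(s_j)$, and let $J$ be the first index with $s_J\le1/b$.

For $j<J$, the vector $(P_{\sigma_j}-P_{\sigma_{j+1}})\varphi(\hat x)$ has squared norm at most $s_j$. It is specified by the two times and by the rank of $\hat x$ in $U(V_{\sigma_{j+1}+1},s_{j+1})$. This set is known at the earlier time, so (5.3) applies, with unused ranks assigned the zero vector. By Lemma 4.3 the contribution is at most $Cs_j^{1/4}S$ for large $n$. These bounds sum to at most $Cs^{1/4}S$.

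The remainder $P_{\sigma_J}\varphi(\hat x)$ has squared norm at most $1/b$, and is one of $T2^n$ candidates. By (5.3) it contributes at most $O(\sqrt\ell)$. □

### 5.3 The Gain in One Stage

Let $\Theta_\beta$ multiply the $j$th tensor power by $\beta^j$. Put $\alpha_i=1-2r_i/n$ and $\beta_i=\alpha_{i+1}\cdots\alpha_M$. Then $\varphi_0(\bar z_{i-1};z_i)=\Theta_{\alpha_i}\varphi(z_{i-1})$, so telescoping gives

$$\varphi(\hat x)=\Theta_{\beta_0}\varphi(z_0)+\sum_{i=1}^M(u_i+h_i),\qquad u_i+h_i=\Theta_{\beta_i}\varphi_{>0}(\bar z_{i-1};z_i). \tag{5.7}$$

Here $h_i=\Theta_{\beta_i}\varphi_{>k}(\bar z_{i-1};z_i)$ for a long stage, and $h_i=0$ for a short one. By (4.1), $|u_i|$ depends only on the type. Put

$$\Delta_i=2r_i/\ell,\qquad g^\perp(u)=g((\mathrm{Id}-P_{\tau_0})u).$$

Each $z_i$ lies in one of the covering balls. It therefore belongs to an $\mathcal F_{\tau_0}$-measurable list of $N_1\le\exp(C_sS^2)$ *base points*, which we pad to a fixed length.

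The cost of selecting the base point is not negligible. We spread it over many nearly orthogonal replicas, a device used for spin glasses by Subag [15] and by Huang and Sellke [9].

**Lemma 5.4.** $\mathbf E^*g^\perp(u_i)\le\big(\sqrt{\Delta_i}\,|u_i|+C_s\eta^{1/4}+o(1)\big)S$.

**Proof:** Write $\tau=\tau_{i-1}$, $r=r_i$ and $D=D_i$. Regard $u=u_i$ as a function $u(D)$, with base point $z_{i-1}$. Let $\mu$ be the $\mathbf P^*$-conditional law of $D$ given $\mathcal G_\tau$. Put $H=H^*(D\mid\mathcal G_\tau)$ and $\bar u=\mathbf E^*[u\mid\mathcal G_\tau]$.

For two sets $D,D'$ of size $r$, the vectors in (4.1) have

$$\langle v,v'\rangle=4|D\cap D'|/n-4r^2/n^2.$$

Using $\binom pj\le p\binom{p-1}{j-1}$ and $|\langle v,v'\rangle|\le1-\alpha_i^2$, we get

$$|\langle u(D),u(D')\rangle|\le\mathbf E[p]\,|\langle v,v'\rangle|\le C|D\cap D'|/\ell+o(1).$$

Average over independent $D,D'\sim\mu$, and apply (5.6) with $\Omega$ constant. This yields

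$$\mathbf E^*|\bar u|^2\le C_s\eta+o(1). \tag{5.8}$$

Let $R=\lceil\eta^{-1/2}\rceil$ and $Q=P_\tau-P_{\tau_0}$, and let $\theta>0$ be deterministic. For each index $w$ consisting of a base point and $r$-sets $D^1,\dots,D^R$, put

$$Y_w=Z\Big(\theta Q\sum_{j=1}^Ru(D^j)\Big)-\ln N_1-R\ln\binom nr.$$

By (5.1), $\mathbf E\sum_we^{Y_w}\le1$. Choose $W$ by taking the actual base point and drawing the $D^j$ independently from $\mu$, using fresh randomness. In the notation of Lemma 5.2, $\mathbf E^*\ln\pi(W)=-RH$.

Both $Q$ and $g\circ Q$ are determined by $\mathcal G_\tau$, so

$$\mathbf E^*Z\Big(\theta Q\sum_ju(D^j)\Big)\ge R\,\mathbf E^*Z(\theta Qu)-\tfrac12R^2\theta^2\,\mathbf E^*|\bar u|^2.$$

Lemma 5.2 therefore gives

$$\mathbf E^*Z(\theta Qu)\le\ln\binom nr-H+\frac{\ln N_1}{R}+\tfrac12R\theta^2\,\mathbf E^*|\bar u|^2+O(\ln n).$$

By (5.4), $\mathbf E^*Z(\theta(\mathrm{Id}-P_\tau)u)\le H+O(\ell)$. When we add these two inequalities, the entropy $H$ cancels. Since $\ln\binom nr\le r\ln b+\ell$, we obtain from (5.8)

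$$\theta\,\mathbf E^*g^\perp(u)\le\frac{\theta^2}{2}\big(|u|^2+C_s\sqrt\eta+o(1)\big)+\frac{S^2}{2}\big(\Delta_i+C_s\sqrt\eta+o(1)\big).$$

Optimize over $\theta$, and use $|u|\le1$ and $\Delta_i\le2\Lambda$. □

**Lemma 5.5.** $\mathbf E^*g^\perp(h_i)\le(C_s\sqrt\eta+o(1))S$.

**Proof:** We may assume that the stage is long. With $\tau=\tau_{i-1}$ we then have $\tau_i=\tau+1$, so $\mathcal G_\tau$ determines $V_{\tau_i}$.

Apply Lemma 4.2 to the $\mathbf P^*$-conditional law of $x=z_i$ given $\mathcal G_\tau$, and write $z=\bar z_{i-1}$. The string $\Omega=x_I$ has $e^{o(\ell)}$ possible values. By (5.6),

$$\mathbf E^*|m-z|^2=\frac4n\,\mathbf E^*\sum_e\pi_e^2\le\frac{C_s\eta+o(1)}{b}.$$

Both $|\bar x-z|^2$ and $|\bar x-m|^2$ are at most $16\Lambda/b$. Hence

$$\big|(\bar x-z)^{\otimes(k+1)}-(\bar x-m)^{\otimes(k+1)}\big|^2\le C_sb^{-k}|m-z|^2.$$

Use Lemma 4.1 to express $h_i$ through the first of these tensors, and apply Lemma 4.2 to the second. This gives

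$$\mathbf E^*|P_{\tau_i}h_i|^2\le C_sb^{k+1}\big(n^{-\gamma}+b^{-k}\,\mathbf E^*|m-z|^2\big)\le C_s\eta+o(1).$$

The vector $h_i$ is specified by two base points. By (5.3),

$$\mathbf E^*g((P_{\tau_i}-P_{\tau_0})h_i)\le(C_s\sqrt\eta+o(1))S.$$

It is also $\mathcal G_{\tau_i}$-measurable, so $\mathbf E^*g((\mathrm{Id}-P_{\tau_i})h_i)\le o(S)$ by (5.5). Add the two bounds. □

**Theorem 5.6.** For a regular landscape and $1\le k<a<k+1$,

$$\limsup\mathrm{Best}(\lfloor n^a\rfloor)/S\le\Gamma_k<\infty.$$

**Proof:** Write $f(\hat x)=g(P_\sigma\varphi(\hat x))+g^\perp(\varphi(\hat x))$, and expand the second term by (5.7). The vector $\Theta_{\beta_0}\varphi(z_0)$ contributes at most $o(S)$, by (5.5). Lemmas 5.3–5.5 give

$$\mathbf E^*f(\hat x)/S\le\sum_{i=1}^M\sqrt{\Delta_i}\,|u_i|+Cs^{1/4}+C_sM\eta^{1/4}+o(1).$$

Put $\lambda_i=\Delta_i+\dots+\Delta_M\le2\Lambda$. For a long stage, (4.1) gives

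$$|u_i|^2=\mathbf E\Big[\beta_i^{2p}\sum_{j=1}^k\binom pj\alpha_i^{2(p-j)}(1-\alpha_i^2)^j\Big].$$

By (R2) and the Poisson limit of the binomial distribution, uniformly over types,

$$|u_i|^2=\mathbf E\Big[e^{-\lambda_i\zeta}\sum_{j=1}^k\frac{(\Delta_i\zeta)^j}{j!}\Big]+o(1)=v_k(\lambda_i,\Delta_i)+o(1).$$

For a short stage the sum also includes $j>k$. Since $k\ge1$, these terms add at most $\Delta_i^2\,\mathbf E\zeta^2+o(1)$. As short stages have $\Delta_i\le2\varepsilon$,

$$\sum_i\sqrt{\Delta_i}\,|u_i|\le\sum_i\sqrt{\Delta_i\,v_k(\lambda_i,\Delta_i)}+C_s\sqrt\varepsilon+o(1).$$

Read backwards, with empty stages omitted, the sum on the right is one of those in (2.1). Therefore

$$\limsup\mathrm{Best}(T)/S\le\Gamma_k+Cs^{1/4}+C_s\sqrt\varepsilon+C_sM\eta^{1/4}.$$

Let $\eta\to0$, then $\varepsilon\to0$, and then $s\to0$.

It remains to show that $\Gamma_k$ is finite. Since $v_k(\lambda,\Delta)\le\rho(\lambda-\Delta)-\rho(\lambda)$, Cauchy–Schwarz bounds the same sum by $\sqrt{2\Lambda}$. Keeping the three parameters fixed, we see that $\mathrm{Best}(T)/S$ is bounded. Theorem 3.2 then shows that $\Gamma_k$ is finite. □

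Since $\zeta>0$ gives $\Gamma_k>0$, this completes the proof of Theorem 2.1.

## 6 Limitations

The results concern real-valued Gaussian landscapes that satisfy (R1)–(R3) and have a known distribution. They do not cover short correlation lengths, or priors without isotropy such as NK landscapes with fixed neighborhoods. For the pure $p$-spin model they require $p\to\infty$. The error terms may vanish slowly, so Table 1 gives limits and should not be read as a prediction for moderate $n$.

We count evaluations only. The hill climber is efficient, but the algorithm of Theorem 3.2 maximizes over exponentially many choices in each stage, and we do not claim that a constant above $\Gamma_2$ can be reached in polynomial time. For integer $a\ge3$, our results place the limiting constant between $\Gamma_{a-1}$ and $\Gamma_a$, if it exists, but do not determine it.

## 7 Summary and Conclusions

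For regular Gaussian landscapes we have determined, to leading order, the best expected fitness attainable with $n^a$ evaluations for every non-integer $a>1$. It is an explicit functional of the limiting autocorrelation, and it is attained by learning interactions of order at most $\lfloor a\rfloor$ and choosing mutations in stages. Blind search needs $(n/\ell)^{\Omega(\ell)}$ evaluations to match it. When the limiting autocorrelation is exponential, one pass of hill climbing obtains, to leading order, all that any algorithm can obtain with $n^{3-\varepsilon}$ evaluations.
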